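\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Relay}{\textsc{Relay}}
\newcommand{\Share}{\textsc{Share}}
\newcommand{\Decompose}{\textsc{Awake-Decompose}}
\newcommand{\Greedy}{\textsc{Awake-Greedy}}

\title{Weak Network Decomposition in $O(1)$ and All O-LOCAL Problems\\ in $O(\log\log n)$ Randomized Awake Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the sleeping model, a node pays only for the rounds in which it is awake. Dufoulon, Moses Jr., and Pandurangan [PODC 2023] computed a maximal independent set (MIS) with $O(\log\log n)$ worst-case awake complexity, using properties particular to greedy MIS. MIS belongs to the class O-LOCAL of problems that can be solved greedily in any node order, with each node consulting its earlier neighbors. For this class as a whole, the best known bound in terms of $n$ is the deterministic $O(\sqrt{\log n}\,\log^* n)$ bound of Balliu, Fraigniaud, Olivetti, and Rabie, whose algorithm takes polynomially many rounds.

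We show that \emph{every} O-LOCAL problem can be solved, on every graph, with $O(\log\log n)$ worst-case awake complexity and $O(\log^5 n)$ round complexity. The main step is a network decomposition with \emph{constant} awake complexity: $O(\log^4 n)$ colors and weak diameter $O(\log n)$ are obtained in $O(\log n)$ rounds, with each node awake at most five times.

The technique gives two further results with constant awake complexity. Any $T$-round algorithm can be simulated on a subgraph, chosen by our procedure, that omits only $O(nT\log^3 n)$ edges. Given unbounded local computation, weighted dominating set, weighted vertex cover, and minimum coloring can be approximated within a factor $O(\log^4 n)$. All our algorithms are randomized (Monte Carlo), succeed with high probability, and work in the sleeping LOCAL model. The decomposition uses messages of $O(\log^2 n)$ bits.
\end{abstract}

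\section{Introduction}

\subsection{Greedy Problems and Network Decomposition}

Many basic graph problems are solved sequentially by visiting the nodes in any order and letting each react to the decisions of its earlier neighbors. Barenboim and Maimon~\cite{BM21} named this class O-LOCAL. Besides MIS and $(\Delta+1)$-coloring, where $\Delta$ is the maximum degree, it contains:
\begin{itemize}
\item first-fit (Grundy) coloring, a proper coloring in which a node of color $i$ has neighbors of all colors below $i$;
\item maximal induced triangle-free subgraph;
\item MIS in hypergraphs of arbitrary rank, when each node knows its hyperedges and nodes sharing a hyperedge are adjacent in the network.
\end{itemize}

The general tool for solving such problems distributedly is \emph{network decomposition}~\cite{AGLP89,LS93}. The nodes are partitioned into clusters of small diameter, and the clusters are properly colored with few colors. The colors are then processed in turn, with each cluster running the greedy algorithm internally. With polylogarithmically many colors, some graphs force clusters of diameter $\Omega(\log n/\log\log n)$~\cite{LS93}.

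\subsection{Awake Complexity}

A battery-powered device saves energy by switching off its radio. The sleeping model of Chatterjee, Gmyr, and Pandurangan~\cite{CGP20} therefore charges a node only for the rounds in which it is awake. The savings can be exponential. Dufoulon, Moses Jr., and Pandurangan~\cite{DMP23} compute an MIS with every node awake $O(\log\log n)$ times, although MIS needs $\Omega(\log n/\log\log n)$ rounds~\cite{KS26}.

Their algorithm runs randomized greedy MIS in polylogarithmically many batches, which it coordinates through a virtual binary tree. The coordination works for any greedy rule. The batches, however, are easy for a reason specific to MIS: a node that joins the set eliminates its neighbors, so that later batches are sparse and fall into small components. In first-fit coloring, for example, no node is eliminated by another. The algorithms known for the entire class have awake complexity $O(\log\Delta+\log^* n)$~\cite{BM21} and $O(\sqrt{\log n}\,\log^* n)$~\cite{BFOR24}.

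\subsection{Model and Complexity Measures}

\noindent\textbf{Distributed Computing Model.}
The network is an undirected graph $G=(V,E)$ on $n$ nodes, operating in synchronous rounds. Nodes have private randomness and a common bound $N$ with $n\le N\le n^{O(1)}$. Identifiers are not required. We use the LOCAL model, which limits neither message size nor local computation. The CONGEST model, mentioned for comparison, limits messages to $O(\log n)$ bits.

\smallskip\noindent\textbf{Sleeping Model.}
All nodes are awake in round $0$. An awake node knows the round number and chooses when it will next be awake. A message is delivered only if both endpoints are awake in the round in which it is sent. The (worst-case) \emph{awake complexity} is the largest number of rounds in which any one node is awake. The \emph{round complexity} counts all rounds. Our bounds on both measures hold in every execution. The outputs are correct with high probability (w.h.p.), meaning with probability at least $1-1/n$.

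\smallskip\noindent\textbf{Greedy Rules.}
The \emph{local data} of a node consist of its input, its identifier, and the identifiers of its neighbors. Identifiers are drawn at random if none are given. A \emph{greedy rule} is a function $f$ that, for a total order on $V$, defines the state of each node $v$ by
\[
\sigma(v)=f\bigl(\text{local data of }v,\ (\sigma(u): u\text{ is a neighbor of }v\text{ that precedes }v)\bigr).
\]
A state is an arbitrary string that includes the node's output. In particular, it may record the states it was computed from, and thus everything reachable from $v$ along edges oriented toward earlier nodes. Hence every O-LOCAL problem, as defined in~\cite{BM21,BFOR24}, has a greedy rule whose outputs are correct for every order.

\subsection{Our Contributions}

We ask whether the exponential saving for MIS is a general phenomenon.

\begin{center}
\fbox{\begin{minipage}{0.7\textwidth}
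\emph{Can every O-LOCAL problem be solved with $O(\log\log n)$ awake complexity?}
\end{minipage}}
\end{center}

It can. The following results hold w.h.p., on arbitrary graphs, in the sleeping LOCAL model.
\begin{enumerate}
\item \textbf{Network decomposition} (Theorem~\ref{thm:dec}). A decomposition with $O(\log^4 n)$ colors and weak diameter $O(\log n)$ can be computed with awake complexity at most $5$ in $O(\log n)$ rounds. Its clusters communicate over node-disjoint trees.
\item \textbf{All O-LOCAL problems} (Theorem~\ref{thm:greedy}). Every greedy rule can be executed, in an order chosen by the algorithm, with awake complexity at most $4\log_2\log_2 n+O(1)$ in $O(\log^5 n)$ rounds.
\item \textbf{Simulation after deleting few edges} (Theorem~\ref{thm:sim}). For every $T$, with awake complexity at most $11$, the nodes can select an edge set $F$ and simulate any $T$-round algorithm on $G-F$. Each edge of $F$ is charged to an endpoint, and each node is charged $O(T\log^3 n)$ edges.
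\item \textbf{Approximation} (Theorem~\ref{thm:apx}). Minimum weight dominating set, minimum weight vertex cover, and minimum coloring have $O(\log^4 n)$-approximations with $O(1)$ awake complexity and $O(\log n)$ rounds, using unbounded local computation.
\end{enumerate}

The second result improves exponentially on the awake complexity of~\cite{BFOR24}, at the price of randomization, and takes polylogarithmically rather than polynomially many rounds. The fourth contrasts with the $\Omega(\sqrt{\log n/\log\log n})$ rounds needed for any polylogarithmic approximation of dominating set or vertex cover~\cite{KMW16}. For MIS itself we do not improve on~\cite{DMP23,GP23}, whose algorithms also work in CONGEST.

\section{Related Work and Comparison}

\noindent\textbf{Prior Work on O-LOCAL Problems.}
The closest work is that of Balliu, Fraigniaud, Olivetti, and Rabie~\cite{BFOR24}. Building on~\cite{BM21}, they show that a decomposition into connected clusters with $\chi$ colors solves every O-LOCAL problem with $O(\log\chi)$ awake complexity. Section~\ref{sec:greedy} adapts this reduction to our clusters. What is new is the decomposition.

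\begin{center}
\begin{tabular}{llll}
\hline
Decomposition & Colors & Awake complexity & Rounds\\
\hline
\cite{BFOR24}: deterministic, connected clusters & $2^{O(\sqrt{\log n})}$ & $O(\sqrt{\log n}\,\log^* n)$ & $n^{O(1)}$\\
Theorem~\ref{thm:dec}: randomized, weak diameter & $O(\log^4 n)$ & $5$ & $O(\log n)$\\
\hline
\end{tabular}
\end{center}

Randomized $O(\log\log n)$ awake complexity was known for MIS~\cite{DMP23,GP23} and for $(\Delta+1)$-coloring~\cite{DFRZ24}, by arguments tailored to each problem. We know of no earlier randomized algorithm that improves on~\cite{BFOR24} for the whole class.

\smallskip\noindent\textbf{Other Works in the Sleeping Model.}
Ji, Pai, and Pemmaraju~\cite{JPP26} approximate dominating set within $O(\log\Delta)$ in expectation with $O(\log\Delta)$ awake complexity, and give a trade-off between the two quantities. Their ratio is better than ours and their messages are short, while our awake complexity is constant for every $\Delta$. Dani and Hayes~\cite{DH22} give a generic energy-saving simulation for radio networks with polylogarithmic overhead. Chang, Dani, and Hayes~\cite{CDH24} simulate LOCAL algorithms with low energy on graphs of bounded growth. Neither simulation deletes edges. A general simulation with constant awake complexity must give something up, since minimum spanning tree requires $\Omega(\log n)$ awake rounds even on rings~\cite{AMP22}.

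\smallskip\noindent\textbf{Origins of the Techniques.}
Forming clusters by flooding priorities goes back to Linial and Saks~\cite{LS93}. The fact that the minimum random rank in a growing set rarely changes underlies Cohen's least-element lists~\cite{Coh97}. Giving each node one random time at which to act appears in the batches of~\cite{DMP23} and in the degree estimators of~\cite{JPP26}. Our Lemma~\ref{lem:miss} is a deferred-decisions argument in the spirit of the sampling lemma of Karger, Klein, and Tarjan~\cite{KKT95} and the residual sparsity lemma used in~\cite{DMP23}. Choosing among several candidate colors to avoid a bounded set of competitors follows Linial~\cite{Lin92} and Schneider and Wattenhofer~\cite{SW10}.

\section{High-level Overview and Techniques}

\noindent\textbf{Procedure \Relay.}
Give the nodes random ranks and flood the minimum for $R$ rounds. Ordinary flooding has two useful properties. The value of a node changes only $O(\log n)$ times. Also, its value at time $t+1$ is at most the value of every neighbor at time $t$. So two neighbors whose values are both unchanged at step $t$ hold the same value, which is the basis for forming clusters. The cost is that all nodes stay awake.

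We let each node forward a value in \emph{one} random round, after listening only in the round before. A given long path is now very unlikely to carry a value. Nevertheless, the first property survives, and the second fails at each node for fewer than $K$ neighbors, where $K$ is polylogarithmic if $R$ is. Indeed, if many neighbors of $x$ are reached by a small value, then one of them happens to be scheduled just after its first such value arrives, and passes it on. In one final common round, every node repeats what it forwarded. This tells each node what it would have heard had it stayed awake throughout.

\smallskip\noindent\textbf{Algorithm \Decompose.}
The exceptional neighbors could be separated by a further coloring with about $K$ colors. But this would split a cluster into $K$ pieces that all depend on the same forwarding nodes, and these would later have to wake up once per piece. Reserving separate forwarding nodes for each piece is circular: dividing the nodes into $M$ groups multiplies $K$ by $M$.

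Instead, we divide the nodes into only $M=O(\log n)$ groups, called channels. Each tentative cluster takes one random label from a palette of size $2K$, and a node leaves the cluster if it sees a competitor of smaller rank with the same label. Every node succeeds with constant probability in each channel, however large $K$ is. It therefore succeeds in some channel, while every forwarding node serves a single cluster.

\smallskip\noindent\textbf{Algorithm \Greedy.}
The colors now play the role of the batches of~\cite{DMP23}. A node wakes up $O(1)$ times for its own cluster and for the cluster it serves. The virtual binary tree, which passes states from one color to another, is the only part with nonconstant cost.

\section{Preliminaries: Notation and Randomized Techniques}

\subsection{Notation}

We write $[a,b]=\{a,\dots,b\}$, and logarithms are in base $2$. The neighbors of $v$ form the set $\Gamma(v)$. We let $\Gamma[v]=\Gamma(v)\cup\{v\}$ and $\Gamma[A]=\bigcup_{v\in A}\Gamma[v]$. Increasing $N$ if necessary, we assume $N\ge 2^{10}$. We set
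\[
\lambda=\lceil 5\log N\rceil,
\]
so that $e^{-\lambda}\le 2^{-\lambda}\le N^{-5}$ and $6\lambda\le N$.

We use the following Chernoff bound~\cite{MU17}: if $X$ is binomial with mean $\nu$ and $0<\delta<1$, then $\Pr[X\le(1-\delta)\nu]\le e^{-\delta^2\nu/2}$.

\subsection{Minima of Growing Sets}

Each node draws a uniform \emph{rank} from $[1,N^5]$. The ranks are distinct except with probability at most $N^{-3}$, and all probabilities below are conditioned on their being distinct. They then induce a uniformly random order. We identify nodes with their ranks, writing $u<v$ and $\min A$ accordingly.

\begin{lemma}\label{lem:records}
Let $Q_0\subseteq\dots\subseteq Q_R\subseteq V$ be nonempty sets chosen independently of the ranks. With probability at least $1-N^{-4}$, the sequence $\min Q_0,\dots,\min Q_R$ takes at most $\lambda$ distinct values.
\end{lemma}

\begin{proof}
List the $s$ nodes of $Q_R$, without regard to ranks, so that each $Q_t$ is a prefix. Let $Y$ count the entries that are smaller than all earlier entries. Every $\min Q_t$ is such an entry. In a uniformly random order, the $i$th entry has this property with probability $1/i$, independently over $i$. Hence $\mathbb E[2^Y]=\prod_{i=1}^s(1+1/i)=s+1\le 2N$. By Markov's inequality, $\Pr[Y\ge\lambda+1]\le N2^{-\lambda}\le N^{-4}$.
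\end{proof}

\section{Auxiliary Procedures}

\subsection{Flooding with One Slot per Node}

\noindent\textbf{Description of \Relay$(M,R)$.}
The parameters are positive integers with $M\le N$.
\begin{enumerate}
\item In round $0$, each node $v$ draws its rank and, independently, a uniform \emph{slot} $(j_v,t_v)\in[1,M]\times[1,R]$. We call $j_v$ its \emph{channel}.
\item Node $v$ listens in round $t_v-1$. In round $t_v$ it sends $j_v$ and
\[
b(v)=\min\bigl(\{v\}\cup\{b(u):u\in\Gamma(v),\ (j_u,t_u)=(j_v,t_v-1)\}\bigr)
\]
to its neighbors. If $b(v)\ne v$, it takes as its \emph{parent} a neighbor $u$ that supplied this minimum.
\item In round $R+1$ all nodes are awake, and each $v$ sends $(v,j_v,t_v,b(v))$ to its neighbors. Each node $x$ then computes, for all $j\in[1,M]$ and $t\in[0,R]$,
\[
m^j_t(x)=\min\bigl(\{x\}\cup\{b(u):u\in\Gamma(x),\ j_u=j,\ t_u\le t\}\bigr).
\]
\end{enumerate}
A node is awake at most four times, including round $0$. Note that $x$ computes $m^j_t(x)$ for every channel and time, whatever its own slot. The sequence $m^j_0(x),\dots,m^j_R(x)$ starts at $x$ and is nonincreasing.

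For a node $z$, let $B_z=\{v:b(v)=z\}$, and call $D_z=\{z\}\cup\Gamma[B_z]$ the \emph{domain} of $z$.

\begin{observation}\label{obs:trees}
The nonempty sets $B_z$ partition $V$. Under the parent pointers, each is a tree of depth less than $R$, rooted at $z$, whose nodes all have channel $j_z$. If $m^j_t(x)=z$, then $x\in D_z$. If moreover $x\ne z$, then $B_z\ne\emptyset$ and $j=j_z$.
\end{observation}

\begin{proof}
Moving to a parent preserves the value of $b$ and the channel, and decreases the time by one. It must end at a node $w$ with $b(w)=w$. If $m^j_t(x)=z\ne x$, then $x$ has a neighbor $u$ with $b(u)=z$ and $j_u=j$.
\end{proof}

A \emph{$j$-chain} is a path $u_1,\dots,u_k$, with $k\ge1$, whose nodes all have channel $j$ and satisfy $t_{u_{i+1}}=t_{u_i}+1$. By induction on $t_v$, the value $b(v)$ is the smallest first node of a $j_v$-chain ending at $v$. Let $Q^j_t(x)$ consist of $x$ and the first nodes of all $j$-chains that end at some $u\in\Gamma(x)$ with $t_u\le t$. Then
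\begin{equation}\label{eq:chain}
m^j_t(x)=\min Q^j_t(x).
\end{equation}
For use in Section~\ref{sec:apx}, we also define $\mu^j_t(x)=\min_{y\in\Gamma[x]}m^j_t(y)$.

\begin{lemma}\label{lem:values}
With probability at least $1-2N^{-2}$, for all $x$ and $j$, each of the sequences $(m^j_t(x))_{t\in[0,R]}$ and $(\mu^j_t(x))_{t\in[0,R]}$ takes at most $\lambda$ distinct values.
\end{lemma}

\begin{proof}
The sets $Q^j_t(x)$ and $\bigcup_{y\in\Gamma[x]}Q^j_t(y)$ grow with $t$ and depend only on the slots. Apply Lemma~\ref{lem:records} and take a union bound over the $2Mn\le 2N^2$ sequences.
\end{proof}

\subsection{Few Neighbors Are Missed}

For nodes $x,z$ and a channel $j$, define
\[
W^j(x,z)=\{y\in\Gamma(x):\ m^j_t(y)<z\le m^j_{t+1}(x)\text{ for some }t\in[0,R-1]\}.
\]
Under ordinary flooding, this set would be empty. The main lemma of the paper says that it is small.

\begin{lemma}\label{lem:miss}
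Let $K=MR\lambda$. With probability at least $1-N^{-2}$, we have $|W^j(x,z)|<K$ for all $x$, $z$, and $j$.
\end{lemma}

Since a node has only one slot, its behavior in different rounds is not independent. We therefore first describe an order in which the slots can be revealed. Fix the ranks, a channel $j$, and a node $z$. The \emph{arrival time} of a node $v$ is
\[
a(v)=\min\{t\in[0,R]:m^j_t(v)<z\},
\]
or $\infty$ if there is no such $t$. From the definitions,
\begin{equation}\label{eq:W}
W^j(x,z)=\bigl\{y\in\Gamma(x):a(y)\le\min\{R-1,\ a(x)-2\}\bigr\}.
\end{equation}
Call $v$ \emph{prompt} if its slot is $(j,a(v)+1)$. The \emph{exposure process} has stages $t=0,\dots,R-1$. Stage $t$ reveals the slots of the nodes with $a(v)=t$, one at a time, in order of rank.

\begin{lemma}\label{lem:expose}
\emph{(i)} Conditioned on all earlier steps of the exposure process, the next node revealed is prompt with probability $1/(MR)$.
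\emph{(ii)} If $v$ is prompt, then $a(w)\le a(v)+1$ for all $w\in\Gamma[v]$.
\end{lemma}

\begin{proof}
(i) Let $A_t=\{v:a(v)\le t\}$. The set $A_0=\{v:v<z\}$ is determined by the ranks. Let $t\ge1$. By~\eqref{eq:chain}, $v\in A_t$ exactly when $v\in A_0$ or some $j$-chain $u_1,\dots,u_k$ has $u_1\in A_0$, $u_k\in\Gamma(v)$, and $t_{u_k}\le t$.

Every such chain lies inside $A_{t-1}$. This is clear for $u_1$. For $i>1$, the prefix ending at $u_{i-1}$ shows that $a(u_i)\le t_{u_{i-1}}\le t-1$. Thus $A_t$ is determined by $A_{t-1}$ and the slots of its nodes. By induction, the identity and arrival time of the next node to be revealed are determined by the slots already revealed. Its own slot has not been examined, and so it is still uniform. Its arrival time is at most $R-1$, so exactly one of the $MR$ slots makes it prompt.

(ii) If $a(v)=0$, then $b(v)\le v<z$. If $a(v)=t\ge1$, then $m^j_t(v)<z\le m^j_{t-1}(v)$, so some neighbor $u$ with slot exactly $(j,t)$ has $b(u)<z$. As $v$ has slot $(j,t+1)$, it hears $u$, and again $b(v)<z$. In both cases every neighbor $w$ of $v$ has $m^j_{a(v)+1}(w)\le b(v)<z$. The case $w=v$ is trivial.
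\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:miss}]
Fix the ranks and $x,z,j$. By~\eqref{eq:W} and Lemma~\ref{lem:expose}(ii), no node of $W^j(x,z)$ is prompt. By~\eqref{eq:W} again, the nodes of $W^j(x,z)$ are all revealed, and they precede all other neighbors of $x$ in the exposure process. So if $|W^j(x,z)|\ge K$, then at least $K$ neighbors of $x$ are revealed and none of the first $K$ is prompt. By Lemma~\ref{lem:expose}(i), this has probability at most
\[
\Bigl(1-\frac1{MR}\Bigr)^K\le e^{-\lambda}\le N^{-5}.
\]
There are at most $N^3$ triples $(x,z,j)$.
\end{proof}

\subsection{Communication within a Domain}

The times $t_v$ increase by one along each edge of $B_z$ directed away from the root. We can therefore use the convergecast and broadcast schedules of~\cite{BM21,AMP22}.

\smallskip\noindent\textbf{Description of \Share.}
Let $A\subseteq D_z$ be a set of \emph{participants}, each holding some data. Assume that the nodes of $A$ and $B_z$ know the starting round.
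\begin{enumerate}
\item In one round, the participants send their data to all neighbors, and the nodes of $B_z$ listen.
\item In a block of $R$ rounds, each $v\in B_z$ sends everything it holds to its parent, if any, in round $R+1-t_v$ of the block, after listening in the preceding round.
\item In a second block of $R$ rounds, each $v\in B_z$ sends everything it holds to its neighbors in round $t_v$ of the block, after listening in the preceding round.
\item In one last round, the nodes of $B_z$ send everything they hold to their neighbors, and the participants listen.
\end{enumerate}

\begin{lemma}\label{lem:share}
In $2R+2$ rounds, \Share{} gives every participant the data of all participants. Nodes of $B_z$ are awake at most six times, and other participants at most twice. If instances for any number of nodes $z$ start in the same round, each node is awake at most six times in total.
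\end{lemma}

\begin{proof}
If $B_z=\emptyset$, then $A\subseteq\{z\}$ and there is nothing to deliver. Otherwise, each participant is in $B_z$ or adjacent to it. Step 1 brings its data into the tree, step 2 brings all data to the root, step 3 to the entire tree, and step 4 to the participants. Simultaneous instances use the same rounds for steps 1 and 4, and each node lies in only one tree.
\end{proof}

\subsection{The Virtual Binary Tree Technique}

We use the wake-up schedule of~\cite{BM21,DMP23} in the following form.

\begin{lemma}[\cite{BM21,DMP23}]\label{lem:vbt}
For $p\in[0,2^d-1]$, let $S_p=\{2^{i+1}\lfloor p/2^{i+1}\rfloor+2^i:i\in[0,d-1]\}\subseteq[1,2^d-1]$. For all $p<p'$ in $[0,2^d-1]$, some $r\in S_p\cap S_{p'}$ satisfies $p<r\le p'$.
\end{lemma}

\begin{proof}
Take for $i$ the most significant bit position in which $p$ and $p'$ differ. It gives the same element $r$ in both sets. Bit $i$ is $0$ in $p$ and $1$ in $p'$, so $p<r\le p'$.
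\end{proof}

\section{Network Decomposition in $O(1)$ Awake Rounds}

\begin{definition}\label{def:dec}
A \emph{$(\chi,R)$-decomposition with disjoint trees} is a partition of $V$ into clusters, each having one of $\chi$ colors, such that:
\begin{itemize}
\item adjacent nodes of the same color lie in the same cluster;
\item each cluster with more than one node is assigned a rooted tree in $G$, of depth less than $R$, that contains or is adjacent to each of its members;
\item the trees assigned to different clusters are node-disjoint.
\end{itemize}
\end{definition}

A tree may contain nodes outside its cluster. Any two members of a cluster are within distance $2R$ in $G$, so this is a network decomposition of weak diameter at most $2R$.

\smallskip\noindent\textbf{Description of \Decompose.}
Set
\[
R=2\lambda,\qquad M=6\lambda,\qquad K=MR\lambda=12\lambda^3,\qquad q=12\lambda^2,
\]
so that $Rq=2K$.
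\begin{enumerate}
\item In round $0$, each node $z$ draws for each channel $j$ an independent uniform \emph{label}
\[
L_j(z)=(\tau_j(z),h_j(z))\in[0,R-1]\times[1,q].
\]
\item The nodes run \Relay$(M,R)$, and a rank $z$ always travels together with $L_{j_z}(z)$. By Observation~\ref{obs:trees}, each $x$ then knows $L_j(m^j_t(x))$ for all $j$ and $t$.
\item For each channel $j$, node $x$ looks for the smallest $t\in[0,R-1]$ such that
\[
m^j_t(x)=m^j_{t+1}(x)\qquad\text{and}\qquad\tau_j\bigl(m^j_t(x)\bigr)=t.
\]
If there is one, $x$ makes the \emph{proposal} $(j,z)$ at time $t$, where $z=m^j_t(x)$.
\item In round $R+2$, all nodes send their proposals and the corresponding labels to their neighbors. A proposal $(j,z)$ of $x$ is \emph{blocked} if a neighbor proposes $(j,z')$ with $z'<z$ and $L_j(z')=L_j(z)$.
\item Node $x$ takes its unblocked proposal $(j,z)$ with the smallest $j$. It joins the cluster named $(j,z)$, whose color is $(j,L_j(z))$. If it has no unblocked proposal, it stops and the algorithm fails.
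\end{enumerate}

\noindent\textbf{Analysis of \Decompose.}

\begin{lemma}\label{lem:success}
Fix ranks and slots for which the conclusions of Lemmas~\ref{lem:values} and~\ref{lem:miss} hold. For every node $x$ and channel $j$, with probability at least $1/6$ over the labels $L_j(\cdot)$, node $x$ has an unblocked proposal in channel $j$.
\end{lemma}

\begin{proof}
We omit the index $j$. Call $t\in[0,R-1]$ \emph{stable} if $m_t(x)=m_{t+1}(x)$. The sequence is monotone and has at most $\lambda$ values, so at least $R-\lambda=R/2$ times are stable. Let $r_z$ count the stable times $t$ with $m_t(x)=z$. The variables $\tau(z)$ are independent and uniform, so $x$ makes no proposal with probability
\[
\prod_z\Bigl(1-\frac{r_z}{R}\Bigr)\le\exp\Bigl(-\sum_z\frac{r_z}{R}\Bigr)\le e^{-1/2}.
\]

Now fix a stable time $t$ and let $z=m_t(x)$. Let $\mathcal E_t$ be the event that $x$ makes its proposal at time $t$. This event depends only on the labels of $m_0(x),\dots,m_t(x)$, all of which are nodes of rank at least $z$.

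Suppose that $\mathcal E_t$ occurs and that a neighbor $y$ blocks the proposal by proposing $z'<z$. Then $\tau(z')=\tau(z)=t$, so the proposal of $y$ is also made at time $t$. Hence
\[
z'=m_t(y)<z=m_{t+1}(x),
\]
and $y\in W(x,z)$. It follows that $z'$ belongs to
\[
Z=\{m_t(y):y\in W(x,z),\ m_t(y)<z\}.
\]
The set $Z$ is determined by the ranks and slots. It has fewer than $K$ nodes, all of rank below $z$. Their labels are therefore uniform even when conditioned on $\mathcal E_t$ and on $L(z)$. Given $\mathcal E_t$, the probability that one of them equals $L(z)$ is at most $K/(Rq)=1/2$.

The events $\mathcal E_t$ are disjoint, so $x$ has an unblocked proposal with probability at least $(1-e^{-1/2})/2>1/6$.
\end{proof}

\begin{theorem}\label{thm:dec}
In the sleeping LOCAL model, \Decompose{} computes (w.h.p.) an $(O(\log^4 n),O(\log n))$-decomposition with disjoint trees. It has awake complexity at most $5$, round complexity $O(\log n)$, and messages of $O(\log^2 n)$ bits.
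\end{theorem}

\begin{proof}
Fix ranks and slots as in Lemma~\ref{lem:success}. Whether $x$ has an unblocked proposal in channel $j$ depends only on the labels $L_j(\cdot)$, so these events are independent over $j$. Thus $x$ fails with probability at most $(5/6)^{6\lambda}\le e^{-\lambda}\le N^{-5}$. Including rank collisions and the failure probabilities of Lemmas~\ref{lem:values} and~\ref{lem:miss}, some node fails with probability at most $N^{-3}+3N^{-2}+N^{-4}<1/n$.

Suppose that no node fails. The number of colors is at most $MRq=144\lambda^4$. Let adjacent nodes $x$ and $y$ have the same color, and let their clusters be $(j,z)$ and $(j,z')$. Then $L_j(z)=L_j(z')$. If $z'<z$, the proposal of $x$ was blocked, and if $z<z'$, that of $y$ was. Hence $z=z'$.

If cluster $(j,z)$ contains a node other than $z$, then Observation~\ref{obs:trees} gives $j=j_z$ and $B_z\ne\emptyset$, and the cluster lies in $D_z=\Gamma[B_z]$. We assign it the tree $B_z$. These trees are disjoint, and $B_z$ can be assigned only to cluster $(j_z,z)$. This verifies Definition~\ref{def:dec}.

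Node $v$ is awake only in rounds $0$, $t_v-1$, $t_v$, $R+1$, and $R+2$. Messages have $O(\log n)$ bits, except in the last round, where they contain up to $M$ proposals of $O(\log n)$ bits each.
\end{proof}

Every node of $B_z$ knows $(j_z,L_{j_z}(z))$. So it knows the color of the only cluster that it may have to serve.

\section{O-LOCAL Problems in $O(\log\log n)$ Awake Rounds}\label{sec:greedy}

\noindent\textbf{Description of \Greedy.}
The nodes first run \Decompose, exchanging their identifiers in its last round. They number the colors by distinct integers in $[0,2^d-1]$, where $d=\lceil\log(144\lambda^4)\rceil$. The greedy rule will be executed in order of color, with ties broken by rank.

There are $2^d$ phases, numbered from $0$. Each consists of one \emph{communication round} followed by $2R+2$ rounds reserved for \Share. A node of color $p$ does the following, and sleeps otherwise.
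\begin{enumerate}
\item It is awake in the communication round of each phase $r\in S_p$. If $r\le p$, it stores the states that it receives. If $r>p$, it sends its own state to its neighbors.
\item In phase $p$, it is a participant in \Share{} for its cluster. Its data are its rank, the name of its cluster, its local data, and the states it has stored. It then applies the greedy rule to all members of its cluster, in order of rank, and keeps its own state.
\item If it lies in the tree $B_z$, it acts as a tree node of \Share{} in the phase of color $(j_z,L_{j_z}(z))$.
\end{enumerate}

\noindent\textbf{Analysis of \Greedy.}

\begin{theorem}\label{thm:greedy}
In the sleeping LOCAL model, for every greedy rule, \Greedy{} computes (w.h.p.) the states that the rule defines for some total order of the nodes. Its awake complexity is at most $4\log\log n+O(1)$ and its round complexity is $O(\log^5 n)$. In particular, every O-LOCAL problem can be solved (w.h.p.) within these bounds.
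\end{theorem}

\begin{proof}
Suppose that \Decompose{} succeeds. We show by induction on $p$ that every node of color $p$ knows its correct state at the end of phase $p$.

Let $C$ be a cluster of color $p$, let $x\in C$, and let $y$ be a neighbor that precedes $x$. If $y$ has color $p$, then $y\in C$. Otherwise $y$ has a color $p'<p$, and Lemma~\ref{lem:vbt} gives $r\in S_{p'}\cap S_p$ with $p'<r\le p$. Both nodes are awake in the communication round of phase $r$. By induction $y$ knows its state by then, so $x$ has stored it before \Share{} starts in phase $p$.

If $|C|>1$, the tree of $C$ takes part in that phase. By Lemma~\ref{lem:share}, every member receives the data of all members, which it recognizes by the cluster name. If $|C|=1$, no communication is needed. In either case, each member holds the local data of all of $C$ and the states of all their earlier neighbors outside $C$. Applying the rule in order of rank gives the correct states.

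A node is awake at most $5$ times in \Decompose, $d$ times in communication rounds, twice as a participant, and $6$ times as a tree node. The total is $d+13=4\log\log n+O(1)$. The number of rounds is $R+3+2^d(2R+3)=O(\log^5 n)$.
\end{proof}

\section{Further Algorithms in $O(1)$ Awake Rounds}

In this section we use a single channel ($M=1$) and omit the index $j$. Thus $K=R\lambda$.

\subsection{Simulation after Deleting Few Edges}

\begin{theorem}\label{thm:sim}
Let $T\ge1$ be an integer known to all nodes. In the sleeping LOCAL model, with awake complexity at most $11$ and round complexity $O(T\log n)$, the nodes can compute a set $F\subseteq E$ such that, w.h.p.:
\begin{enumerate}
\item every edge of $F$ is charged to an endpoint, and every node is charged $O(T\log^3 n)$ edges;
\item every node knows its radius-$T$ neighborhood in $G-F$, including any data initially held there.
\end{enumerate}
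Consequently, any $T$-round LOCAL algorithm can be simulated on $G-F$ within these bounds.
\end{theorem}

\begin{proof}
Run \Relay$(1,R)$ with $R=2T\lambda$. In one more round, neighbors exchange their sequences $(m_t)_{t\in[0,R]}$. Charge the edge $\{x,y\}$ to $x$ if $m_t(y)<m_{t+1}(x)$ for some $t\in[0,R-1]$. Let $F$ be the set of edges charged to at least one endpoint. Both endpoints know whether an edge is in $F$. Finally, run \Share{} on all domains at once, with every node participating. A node contributes its rank, its data, and its incident edges outside $F$. The awake complexity is at most $4+1+6$, and there are $O(R)$ rounds.

W.h.p., the conclusions of Lemmas~\ref{lem:values} and~\ref{lem:miss} hold. If $\{x,y\}$ is charged to $x$, then $y\in W(x,z)$ for one of the at most $\lambda$ values $z$ in the sequence of $x$. So $x$ is charged fewer than $\lambda K=2T\lambda^3$ edges.

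For the second claim, fix a node $u$. Its sequence is monotone, has $2T\lambda+1$ terms, and takes at most $\lambda$ values. Some value $z$ therefore occupies $2T+1$ consecutive positions, say $t-T,\dots,t+T$. Every edge $\{x,y\}$ outside $F$ satisfies
\[
m_{s+1}(x)\le m_s(y)\quad\text{and}\quad m_{s+1}(y)\le m_s(x)\qquad\text{for all }s\in[0,R-1].
\]
Let $v$ be at distance $k\le T$ from $u$ in $G-F$. Applying these inequalities along a shortest path, once in each direction, gives
\[
z=m_{t+k}(u)\le m_t(v)\le m_{t-k}(u)=z.
\]
Hence $m_t(v)=z$, and $v\in D_z$ by Observation~\ref{obs:trees}. The whole radius-$T$ neighborhood of $u$, including $u$, thus lies in one domain. By Lemma~\ref{lem:share}, $u$ learns it.

To simulate an algorithm, each node includes its input and fresh random bits in its data.
\end{proof}

The theorem is useful when the deleted edges can simply be kept in the solution. For example, a spanner of $G-F$ together with $F$ is a spanner of $G$ with the same stretch. So any polylogarithmic-round spanner algorithm for general graphs yields one with constant awake complexity, at the cost of $n\log^{O(1)}n$ additional edges.

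\subsection{Approximation Algorithms}\label{sec:apx}

For covering problems we need a partition in which each closed neighborhood meets few parts. It comes from a two-hop version of Lemma~\ref{lem:miss}. Recall that $\mu_t(x)=\min_{y\in\Gamma[x]}m_t(y)$.

\begin{lemma}\label{lem:two}
With probability at least $1-2N^{-2}$, for every node $v$ and every $t\in[0,R-2]$, the set $\{\mu_t(x):x\in\Gamma(v)\}$ has fewer than $5RK$ elements smaller than $m_{t+2}(v)$.
\end{lemma}

\begin{proof}
Fix the ranks and two nodes $v,z$, and run the exposure process for $z$. We mark neighbors of $v$ as it runs, starting with none marked. A node $y$ is a \emph{trial} if, just before its slot is revealed, $\Gamma[y]\cap\Gamma(v)$ contains an unmarked node. If a trial turns out to be prompt, we call it a \emph{success} and mark the smallest such node.

By Lemma~\ref{lem:expose}(i), each trial succeeds with probability $1/R$ given the past. Extend the sequence of trials by independent dummy trials with the same success probability. The number of successes among the first $4RK$ trials is then binomial with mean $4K$. By the Chernoff bound, it is below $K$ with probability at most $e^{-9K/8}\le N^{-5}$. So, with probability at least $1-2N^{-2}$, this happens for no pair $(v,z)$ and the conclusion of Lemma~\ref{lem:miss} holds. Assume this from now on.

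Given $v$ and $t$, take $z=m_{t+2}(v)$, so that $a(v)\ge t+3$. By Lemma~\ref{lem:expose}(ii), a node marked during stages $0,\dots,t$ has arrival time at most $t+1\le\min\{R-1,a(v)-2\}$. By~\eqref{eq:W}, it lies in $W(v,z)$. Each success marks a new node, so these stages contain fewer than $K$ successes, and hence fewer than $4RK$ trials.

For each element $c<z$ of the set in the statement, choose $x_c\in\Gamma(v)$ with $\mu_t(x_c)=c$, and $y_c\in\Gamma[x_c]$ with $m_t(y_c)=c$. The nodes $x_c$ are distinct, and so are the nodes $y_c$. Each $y_c$ is revealed by the end of stage $t$. At that step either $y_c$ is a trial or $x_c$ is already marked. The number of elements $c$ is therefore less than $4RK+K\le5RK$.
\end{proof}

\begin{theorem}\label{thm:apx}
In the sleeping LOCAL model with unbounded local computation, minimum weight dominating set, minimum weight vertex cover (both with nonnegative weights), and minimum coloring can be approximated (w.h.p.) within a factor $O(\log^4 n)$, with $O(1)$ awake complexity and $O(\log n)$ round complexity.
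\end{theorem}

\begin{proof}
For coloring, run \Decompose{} and then \Share{} on all clusters at once. Each cluster colors its induced subgraph optimally. A node outputs its color in that coloring together with the color of its cluster. The resulting coloring is proper and uses at most $144\lambda^4$ times the optimal number of colors.

For the other two problems, run \Relay$(1,R)$ with $R=2\lambda$, and let neighbors exchange their sequences and weights. W.h.p., the conclusions of Lemmas~\ref{lem:values} and~\ref{lem:two} hold. The monotone sequence $(\mu_t(x))$ has $2\lambda+1$ terms and at most $\lambda$ values, so there is a smallest time $t(x)\le R-2$ with $\mu_{t(x)}(x)=\mu_{t(x)+2}(x)$. Let $c(x)$ be this common value. Partition $V$ into the parts $P_z=\{x:c(x)=z\}$.

Fix $v$ and $t$. Every $x\in\Gamma(v)$ with $t(x)=t$ satisfies
\[
c(x)=\mu_t(x)=\mu_{t+2}(x)\le m_{t+2}(v).
\]
By Lemma~\ref{lem:two}, these nodes lie in at most $5RK$ parts. Summing over $t$ and counting $v$ itself, $\Gamma[v]$ meets at most $1+(R-1)\cdot5RK\le40\lambda^4$ parts.

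By Observation~\ref{obs:trees}, $P_z\subseteq\Gamma[D_z]$. Run \Share{} on all domains, preceded and followed by a round in which every node sends everything it knows to its neighbors. Each node of $P_z$ then knows $P_z$, all edges incident to it, and the weights in $\Gamma[P_z]$. It computes the lexicographically first minimum weight set $X_z\subseteq\Gamma[P_z]$ that dominates $P_z$ (for vertex cover, that covers all edges incident to $P_z$). One more round informs the selected nodes.

The union of the sets $X_z$ is feasible. If $X^*$ is an optimal solution, then $X^*\cap\Gamma[P_z]$ is a valid choice for $X_z$. Writing $w$ for the weights, we obtain
\[
\sum_z w(X_z)\le\sum_z w\bigl(X^*\cap\Gamma[P_z]\bigr)=\sum_{v\in X^*}w(v)\,\bigl|\{z:P_z\cap\Gamma[v]\ne\emptyset\}\bigr|\le40\lambda^4\,w(X^*).\qedhere
\]
\end{proof}

\section{Conclusion}

With randomization and unbounded messages, the $O(\log\log n)$ awake complexity known for MIS extends to the entire class O-LOCAL. A suitable network decomposition costs only a constant number of awake rounds. The remaining cost lies in passing decisions between its colors.

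Several questions remain. We have not proved that $O(\log\log n)$ is optimal for the class, and we do not know whether it can be achieved deterministically. Theorem~\ref{thm:greedy} does not cover greedy rules that need the decisions of all earlier nodes within distance two, because one node may then have to mediate between clusters of many colors. Finally, only the last round of \Decompose{} uses messages longer than $O(\log n)$ bits. Is constant awake complexity possible for network decomposition in CONGEST?

\end{document}
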